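# FINITELY SUPPORTED EKELAND POINTS AND GENERIC SHARP EQUILIBRIA IN COMPACT DOUBLING SNOWFLAKE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the compact metric spaces on which Ekeland's variational principle holds for all 1-Lipschitz bifunctions, when the Ekeland point may be a mixture of boundedly many points. No triangle inequality, convexity or monotonicity is assumed. These spaces are exactly the doubling snowflakes, that is, the bi-Lipschitz copies of Euclidean sets with a metric $|x-y|^\alpha$, $0<\alpha<1$. On such spaces, an open dense set of Lipschitz games has a finitely supported equilibrium at which each best reply problem has weak sharp minima. An open dense set of the zero-sum Lipschitz games on such spaces has a unique mixed solution, which is finitely supported and satisfies a linear error bound. Both results apply to $\alpha$-Hölder games on compact Euclidean sets, $0<\alpha<1$. The first is false for $\alpha=1$, already on the unit square.

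*2020 Mathematics Subject Classification.* 49J40, 49J52, 91A10, 30L05.

*Key words and phrases.* Weak sharp solutions, equilibrium problems, Ekeland's variational principle, mixed strategies, snowflake spaces.

## 1. Introduction

Sharp minima go back to Polyak [24]. Burke and Ferris [9] studied their counterpart for non-unique solutions, and Marcotte and Zhu [21] carried it over to variational inequalities. In minimization, sharpness is the typical situation. By Ekeland's principle [12], an arbitrarily small Lipschitz perturbation gives a sharp minimum to any lower semicontinuous function that is bounded below on a complete metric space.

Al-Homidan, Alshahrani and Ansari [1], extending a theorem of Hamel [15], used an equilibrium version of this principle to obtain weak sharp solutions of equilibrium problems. That version, like those in [5, 23], needs the triangle inequality $F(x,y)\le F(x,z)+F(z,y)$. Later versions assume a lower estimate $F(x,y)\ge\varphi(y)-\varphi(x)$, see [7, 10]. Saddle point and Nash problems satisfy neither condition in general, and the principle is false already for matching pennies.

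For continuous games on compact spaces, mixed strategies restore existence [14], but their supports may be infinite. Finitely supported equilibria exist for polynomial and other separable games [25], and finite support is a hypothesis in the analysis of particle methods [27]. Althöfer [2] and Lipton, Markakis and Mehta [19] obtained small supports by sampling, see also [4]. Sampling leaves an additive error, and its bound on the support grows as the error tends to zero. Ekeland's inequality allows no additive error, so one finite mixture has to work at all scales.

In this paper we find out when such a mixture exists, and we deduce the genericity of sharp solutions.

* A compact metric space admits Ekeland's principle for all 1-Lipschitz bifunctions, with a number of atoms independent of the bifunction, if and only if it is a doubling snowflake (Theorems 3.1 and 4.2).
* On these spaces, an open dense set of $m$-player Lipschitz games has a finitely supported equilibrium with weak sharp best replies. Within the zero-sum Lipschitz games, an open dense set has a unique solution, which satisfies the error bound of [1] up to a constant (Theorem 5.1).
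* There is a nonempty open set of two-player Lipschitz games on $[0,1]^2$ with no purely atomic equilibrium (Theorem 4.1).

The second result is an analogue for games of the theorem of Contreras [11] that ground states of expanding maps are generically periodic. Polynomial approximation does not give it, since polynomials are not dense in the Hölder norm on a cube. The main difficulty is that choices at very fine scales can change the incentives at coarse scales. We handle this by one fixed point argument over all scales, in which a dimension count keeps most choices pure at each scale.

## 2. Formulations and Preliminaries

For a bifunction $F$ on a metric space $K$, the equilibrium problem (in short, EP) asks for $\bar x\in K$ with $F(\bar x,y)\ge0$ for all $y\in K$. Let $\overline S$ be its solution set and $g(x)=\sup_y[-F(x,y)]$ its gap function [22]. The EP has *weak sharp solutions* if, for some $c>0$,
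$$c\,d(x,\overline S)\le g(x),\quad\text{for all }x\in K. \tag{2.1}$$
In [1] the constant is normalized to $1$.

From now on, $X,X_1,\dots,X_m$ are nonempty compact metric spaces. Products carry the sum metric, and Lipschitz functions carry the norm $\|f\|_\infty+\operatorname{Lip}f$. The set $\mathcal P(X)$ of Borel probability measures carries the 1-Wasserstein distance $W$. We write $[n]=\{1,\dots,n\}$.

The *mixed extension* of a Lipschitz bifunction $F$ on $X$ is the EP on $\mathcal P(X)$ given by
$$\mathbf F(\mu,\nu)=\int u^\mu\,d(\nu-\mu),\qquad u^\mu(y)=\int F(x,y)\,d\mu(x).$$
A *game* is a tuple $f=(f_1,\dots,f_m)$ of Lipschitz costs on $\prod_lX_l$. For a profile $\mu\in\prod_l\mathcal P(X_l)$, let $u_l^\mu(y)$ be the expected cost of player $l$ when she plays $y$ and each other player $j$ independently uses $\mu_j$. The mixed equilibria are the solutions of the EP given by
$$\mathbf F(\mu,\nu)=\sum_l\int u^\mu_l\,d(\nu_l-\mu_l).$$
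The game is *zero-sum* if $m=2$ and $f_2=-f_1$.

**Definition 2.1.** A measure $\mu$ is *$\varepsilon$-Ekeland* for $F$ if
$$u^\mu(a)\le u^\mu(y)+\varepsilon d(a,y),\quad\text{for all }a\in\operatorname{supp}\mu,\ y\in X. \tag{2.2}$$
A profile is *$\varepsilon$-Ekeland* for a game if (2.2) holds for every pair $\mu_l,u_l^\mu$.

Integration against an optimal coupling gives $\mathbf F(\mu,\nu)+\varepsilon W(\mu,\nu)\ge0$ for all $\nu$, which is the usual form of the principle. The $0$-Ekeland profiles are the equilibria.

**Definition 2.2.** A metric space is *doubling* if every ball is covered by a fixed number of balls of half its radius. It is a *snowflake* if it has a bi-Lipschitz equivalent metric $d$ such that $d^p$ is a metric for some $p>1$.

Both properties pass to finite products. By Assouad's theorem [3], the doubling snowflakes are the bi-Lipschitz copies of subsets of Euclidean spaces with a metric $|x-y|^\alpha$, $0<\alpha<1$. For this metric, Lipschitz means $\alpha$-Hölder.

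**Lemma 2.3.** *Let $f$ be a game.*

(i) *For all profiles $\mu,\nu$, we have $\operatorname{Lip}(u_l^\mu-u_l^\nu)\le\operatorname{Lip}(f_l)\sum_j\|\mu_j-\nu_j\|_{TV}$.*

(ii) *If $\operatorname{Lip}(f_l-f_l')\le\varepsilon$ for all $l$, then a $\beta$-Ekeland profile for $f'$ is $(\beta+\varepsilon)$-Ekeland for $f$.*

(iii) *Let $\mu$ be $\varepsilon$-Ekeland with supports $A_l$, and let $\eta\ge0$. There are $(\varepsilon+\eta)$-Lipschitz functions $\varphi_l$ on $X_l$ such that $u_l^\mu+\varphi_l\ge\eta\,d(\cdot,A_l)$, with equality on $A_l$.*

(iv) *A game with $\Lambda$-Lipschitz costs on nonempty closed sets $Z_l\subset X_l$ has a $3\Lambda$-Lipschitz extension whose $\varepsilon$-Ekeland profiles, for $\varepsilon<\Lambda$, are supported in the sets $Z_l$. The same holds for bifunctions.*

*Proof.* Parts (i) and (ii) follow by integrating differences of costs. For (iii), take
$$\varphi_l(y)=\min_{a\in A_l}[\varepsilon d(a,y)-u^\mu_l(a)]+\eta\,d(y,A_l).$$
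For (iv), extend $f_l$ with the same Lipschitz constant and add $2\Lambda d(x_l,Z_l)$. Moving from $y$ to a nearest point of $Z_l$ then lowers the cost by at least $\Lambda d(y,Z_l)$. For a bifunction, add this term in the second variable. □

Adding $\varphi_l(x_l)$ to $f_l$ makes $\mu$ an equilibrium. After an adjustment of constants, the perturbation has norm $O(\varepsilon+\eta)$. In the zero-sum case we also subtract $\varphi_l(x_l)$ from the opponent's cost, which does not affect best replies.

The next lemma is due to Laakso, see [26]. We include a proof.

**Lemma 2.4.** *If $X$ is not a snowflake, then for every integer $M\ge2$ and $0<\delta<1$ there are $r>0$ and $x_0,\dots,x_M\in X$ with $\big|d(x_i,x_j)-r|i-j|/M\big|\le\delta r$ for all $i,j$.*

*Proof.* By the triangle inequality, it suffices to find points with $r=d(x_0,x_M)>0$ and consecutive distances at most $(1+\delta)r/M$. Suppose that there are none. Put $\gamma=\delta/(2M)$ and $\beta=1/M+\gamma$, and choose $p>1$ with $M\beta^p\ge1$.

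We show by induction on the number of links that every finite chain $(y_i)$ whose ends are at distance $r>0$ satisfies $\sum_i d(y_{i-1},y_i)^p\ge(\gamma r)^p$. This is clear if a link exceeds $\gamma r$. Otherwise, cut the chain whenever its distance from the previous cut first reaches $\beta r$. The ends of each piece are at most $(1+\delta)r/M$ apart, so by our supposition there are at least $M$ completed pieces. By induction they contribute at least $M(\gamma\beta r)^p\ge(\gamma r)^p$.

The infimum of these sums over chains is therefore a metric between $\gamma^pd^p$ and $d^p$. Hence $X$ is a snowflake, a contradiction. □

We use two facts on semialgebraic sets [6]. A semialgebraic map does not increase dimension. If all fibres of a semialgebraic surjection have dimension at most (respectively, at least) $D$, then the dimension of its domain is at most (respectively, at least) $D$ plus that of its image. Below, $|\cdot|$ denotes the Euclidean norm of a vector or of the entries of a matrix.

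The following lemma is a continuous form of low rank approximation, in the spirit of [13].

**Lemma 2.5.** *Let $H,\delta>0$. For matrices $M$ of any fixed size and vectors $|z|\le2$, there is a continuous semialgebraic map $S(M,z)$ such that*

(i) *$\dim\{S(M,z):|z|\le2\}\le4H/\delta$ for each $M$;*

(ii) *$\|S(M,z)-Mz\|_\infty\le\delta$ whenever $|M|\le H$.*

*Proof.* After a radial retraction we may assume $|M|\le H$. Put $\theta=\sqrt{H\delta/2}$, and obtain $M_1$ from $M$ by replacing each singular value $\sigma$ with $(\sigma-\theta)_+$. This operation is continuous and semialgebraic, because $M-M_1$ is the nearest matrix to $M$ of operator norm at most $\theta$. The rank of $M_1$ is at most $H^2/\theta^2=2H/\delta$.

The vector $e=(M-M_1)z$ has norm at most $2\theta$. Hence the vector $e'$ with coordinates $\operatorname{sign}(e_i)(|e_i|-\delta)_+$ has at most $4\theta^2/\delta^2=2H/\delta$ nonzero entries. Take $S(M,z)=M_1z+e'$. □

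For a finite set $V$, let $\Omega$ be the set of nonnegative $[n]\times V$ matrices with no zero row. The *excess* $\operatorname{ex}\pi$ of a row-stochastic matrix $\pi\in\Omega$ is the number of its positive entries minus $n$.

**Lemma 2.6.** *Let $\Sigma\subset\Omega$ be compact and semialgebraic with $\dim\Sigma\le D$. There is a continuous semialgebraic map $R$ from $\Omega$ to the row-stochastic matrices such that $\operatorname{supp}R(\omega)\subset\operatorname{supp}\omega$ for all $\omega$, and $\operatorname{ex}R\le D$ on a neighbourhood of $\Sigma$ in $\Omega$.*

*Proof.* For $\lambda\in(0,\infty)^{[n]\times V}$, put $b_i=\max_v\lambda_{iv}\omega_{iv}>0$. For $0\le t<1$, let
$$E_t(\lambda,\omega)=\{(i,v):\lambda_{iv}\omega_{iv}\ge(1-t)b_i\}.$$
For fixed $\omega$, the equality $E_0(\lambda,\omega)=E$ imposes $\#E-n$ independent linear equations on $\lambda$. Thus the pairs $(\lambda,\omega)$ with $\omega\in\Sigma$ and $\#E_0>n+D$ form a set of dimension less than $n\,\#V$. Fix $\lambda$ outside its projection.

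The compact sets $\{\omega\in\Sigma:\#E_t>n+D\}$ decrease to the empty set as $t\downarrow0$, so one with $t>0$ is empty. Since $\#E_t$ is upper semicontinuous, $\#E_t\le n+D$ near $\Sigma$. Define $R(\omega)$ by normalizing the rows of $\big((\lambda_{iv}\omega_{iv}-(1-t)b_i)_+\big)$. □

## 3. Ekeland's Principle with Finite Supports

The case $m=1$ of the following theorem concerns an arbitrary Lipschitz bifunction.

**Theorem 3.1.** *Let $X$ be a compact doubling snowflake, $m\ge1$ and $0<\varepsilon<1$. There is $n=n(X,m,\varepsilon)$ with the following property. For every 1-Lipschitz $F:X^m\times X\to\mathbb R$, there are $a_1,\dots,a_n\in X$, not necessarily distinct, such that the function*
$$u(y)=n^{-m}\sum_{j_1,\dots,j_m\in[n]}F(a_{j_1},\dots,a_{j_m},y)$$
*satisfies $u(a_i)\le u(y)+\varepsilon d(a_i,y)$ for all $i\in[n]$ and $y\in X$.*

We first prove a statement about words. Write $w|_k$ for the first $k$ letters of $w$, and $vc$ for the word $v$ followed by the letter $c$. The essential point is that $n$ does not depend on the depth $h$.

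**Proposition 3.2.** *Let $N,T,m$ be positive integers and $0<\delta<1$. There is $n$ with the following property. For every $h\ge1$ and all functions*
$$\phi_k:[N]^k\times([N]^{k+T})^m\to[-1,1],\qquad1\le k\le h,$$
*there are words $w^1,\dots,w^n\in[N]^{h+T}$ such that the averages*
$$U_k(v)=n^{-m}\sum_{j_1,\dots,j_m}\phi_k(v;w^{j_1}|_{k+T},\dots,w^{j_m}|_{k+T})$$
*satisfy*
$$U_k(w^i|_k)\le U_k\big((w^i|_{k-1})c\big)+6\delta,\quad\text{for all }i\in[n],\ k\in[h],\ c\in[N]. \tag{3.1}$$

*Proof.* Put
$$H=\sqrt{n(2N^{T+1})^{m+1}},\qquad D=4(T+1)H/\delta.$$
Since $D=O(\sqrt n)$, we can fix $n$ with $4mD\le\delta n$. Set $\phi_k=0$ for $h<k\le h+T$.

*Step 1: forecasts and replies.* Let $\Pi_k$ be the set of row-stochastic $[n]\times[N]^k$ matrices. For $\pi\in\Pi_k$, the tensor $\widehat\pi=n^{-m/2}\pi^{\otimes m}$ has norm at most $1$. Put $\tau=\frac12N^{-h-T}$ and $\chi(t)=\min\{1,t/\tau\}$.

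For $\pi\in\Pi_{k-1}$, define a matrix $M_k(\pi)$. Its rows are indexed by $(i,v)\in[n]\times[N]^k$, its columns by $(j_l,v_l)_{l\le m}\in([n]\times[N]^{k+T})^m$, and its entries are
$$n^{-m/2}\phi_k(v;v_1,\dots,v_m)\,\chi\big(\pi(i,v|_{k-1})\big)\prod_{l=1}^m\chi\big(\pi(j_l,v_l|_{k-1})\big).$$
If $\operatorname{ex}\pi\le D$, then $\pi$ has at most $2n$ positive entries, and so
$$|M_k(\pi)|^2\le n^{-m}(2nN)(2nN^{T+1})^m\le H^2. \tag{3.2}$$

Let $Q_k$ be the closed ball of radius $2$ in the space on which $M_k$ acts, and let $Q=\prod_{k\le h+T}Q_k$. The component $z_k$ of $z\in Q$ serves as a forecast of $\widehat\pi_{k+T}$. Starting with the only element $\pi_0$ of $\Pi_0$, define continuous semialgebraic maps on $Q$ by
$$\begin{aligned}
s_k&=S(M_k(\pi_{k-1}),z_k),\\
\omega_k(i,vc)&=\big(\pi_{k-1}(i,v)-\tau\big)_+\Big(\delta+\min_{c'}s_k(i,vc')-s_k(i,vc)\Big)_+,\\
\pi_k&=R_k(\omega_k).
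\end{aligned}$$
Here $S$ comes from Lemma 2.5, and $R_k$ will be chosen from Lemma 2.6. Each row of $\pi_{k-1}$ has an entry greater than $\tau$, so $\omega_k$ has no zero row. Moreover, $\pi_k(i,vc)>0$ implies
$$\pi_{k-1}(i,v)>\tau\quad\text{and}\quad s_k(i,vc)<\min_{c'}s_k(i,vc')+\delta. \tag{3.3}$$

*Step 2: choice of $R_k$.* Collect the forecast errors in the map
$$G_k(z)=\big(z_j-\widehat\pi_{j+T}(z)\big)_{1\le j\le k-T}.$$
For $k\le T$, its target space is a single point. We choose inductively $R_k$ and a nonempty open set $O_k$ in the target space of $G_k$ such that

(a) all components of points of $O_k$ have norm less than $\delta/H$;

(b) if $G_k(z)\in O_k$, then $\operatorname{ex}\pi_j(z)\le D$ for all $j\le k$.

The case $k=0$ is trivial. Suppose that the choices up to $k-1$ are made. Put $\ell=\max\{k-1-T,0\}$ and $q=\dim(Q_1\times\dots\times Q_\ell)$. The target space of $G_{k-1}$ also has dimension $q$.

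Since $\pi_j$ is determined by $\pi_{j-1}$ and $s_j$, the pair $(G_{k-1},\omega_k)$ is a semialgebraic function of
$$(z_1,\dots,z_\ell,s_{\ell+1},\dots,s_k).$$
This tuple has at most $T+1$ entries $s_j$. Once the preceding entries are fixed, each of them ranges over a set of dimension at most $4H/\delta$, by Lemma 2.5(i). Hence the image of $(G_{k-1},\omega_k)$ has dimension at most $q+D$.

As $O_{k-1}$ contains a $q$-dimensional ball, there is $\xi\in O_{k-1}$ for which the compact set
$$\Sigma=\{\omega_k(z):G_{k-1}(z)=\xi\}$$
is empty or has dimension at most $D$. Lemma 2.6 gives $R_k$ and an open neighbourhood $\mathcal N$ of $\Sigma$ on which $\operatorname{ex}R_k\le D$. The compact set $\{G_{k-1}(z):\omega_k(z)\notin\mathcal N\}$ omits $\xi$. Removing it from $O_{k-1}$ leaves a nonempty open set $O'$.

For $k\le T$, take $O_k=O'$. For $k>T$, take the product of $O'$ with the open ball of radius $\delta/H$ about zero. Then (a) and (b) hold.

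*Step 3: a fixed point.* Choose $(\xi_1,\dots,\xi_h)\in O_{h+T}$. The continuous map
$$z\mapsto\big(\widehat\pi_{1+T}(z)+\xi_1,\dots,\widehat\pi_{h+T}(z)+\xi_h,0,\dots,0\big)$$
sends $Q$ into itself, so it has a fixed point by Brouwer's theorem. We evaluate all maps at this point. By (b), $\operatorname{ex}\pi_k\le D$ for every $k$.

Choose $w^i$ with $\pi_{h+T}(i,w^i)>0$. By (3.3), $\pi_k(i,w^i|_k)>0$ for every $k$. Fix $k\in[h]$ and let $v=(w^i|_{k-1})c$. Again by (3.3), all cutoff factors in the nonzero terms of $(M_k(\pi_{k-1})\widehat\pi_{k+T})(i,v)$ equal $1$. This coordinate is therefore
$$n^{-m}\sum_{(j_l,v_l)_{l\le m}}\phi_k(v;v_1,\dots,v_m)\prod_l\pi_{k+T}(j_l,v_l).$$
For all but at most $D$ indices $j$, row $j$ of $\pi_{k+T}$ is the point mass at $w^j|_{k+T}$. Thus the last expression differs from $U_k(v)$ by at most $2mD/n\le\delta/2$. By (3.2), Lemma 2.5(ii) and (a), it differs from $s_k(i,v)$ by at most $\delta+H|\xi_k|\le2\delta$. Hence $|s_k(i,v)-U_k(v)|\le5\delta/2$, and (3.3) gives (3.1). □

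*Proof of Theorem 3.1.* An equivalent metric changes only the constants, so assume that $d^p$ is a metric, $p>1$. As in [8], we use a sum of penalties. Put $\eta=\varepsilon/\big(2+(1-2^{1-p})^{-1}\big)$ and $r_k=2^{-k}r_0$, where $r_0>0$ is so large that $\eta r_1\ge\operatorname{diam}X$. Let $P_0=0$ and
$$P_k(x,y)=\eta\sum_{j=1}^kr_j\min\{(d(x,y)/r_j)^p,1\}.$$
Each $P_k$ satisfies the triangle inequality. Summing separately over $r_j\le d(x,y)$ and $r_j>d(x,y)$ shows that $P_k\le\varepsilon d$.

By doubling, there is $N$ such that every closed ball of radius $r$ contains an $(\eta r/8)$-net of at most $N$ points. Choose $x(\emptyset)\in X$. For a word $v$ of length $k-1$, let $x(vc)$, $c\in[N]$, list such a net of $B(x(v),r_k)$. For every word $w$ of length at least $k$, we then have $d(x(w),x(w|_k))\le r_k$.

Put $\delta=\eta/96$, choose $T$ with $2m2^{-T}\le\eta/8$, and take $n$ from Proposition 3.2. Writing $\mathbf x=(x(v_1),\dots,x(v_m))$, define
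$$\phi_k(vc;v_1,\dots,v_m)=\frac{F(\mathbf x,x(vc))-F(\mathbf x,x(v))+P_k(x(v),x(vc))}{2r_k}\in[-1,1].$$
Fix $h$ and take the words $w^i$ of Proposition 3.2. Let $a_i=x(w^i)$, and let $u$ be as in the theorem. Fix $i$ and put $b_k=x(w^i|_k)$.

For $k\in[h]$ and $y\in B(b_{k-1},r_k)$, we have
$$u(b_k)+P_k(b_{k-1},b_k)\le u(y)+P_k(b_{k-1},y)+\eta r_{k+1}. \tag{3.4}$$
Indeed, for a net point $y$, inequality (3.1) contributes the error $12\delta r_k$. Replacing each $x(w^j|_{k+T})$ by $a_j$ contributes at most $2mr_{k+T}$. Passing from the net to the ball contributes at most $\eta r_k/4$, because $u+P_k(b_{k-1},\cdot)$ is 2-Lipschitz. The total is at most $\eta r_k/2$.

We claim that, for $0\le k\le h$,
$$u(b_k)\le u(y)+P_k(b_k,y)+\eta r_{k+1},\quad\text{for all }y\in X. \tag{3.5}$$
For $k=0$ this follows from the choice of $r_0$. Assume it for $k-1$. If $y\notin B(b_{k-1},r_k)$, then
$$u(b_{k-1})\le u(y)+P_{k-1}(b_{k-1},y)+\eta r_k=u(y)+P_k(b_{k-1},y).$$
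Combining this with (3.4) at the centre of the ball shows that (3.4) holds for all $y\in X$. The triangle inequality for $P_k$ now gives (3.5).

Since $d(a_i,b_h)\le r_h$, we obtain $u(a_i)\le u(y)+\varepsilon d(a_i,y)+3r_h$ for all $i$ and $y$. The number $n$ is independent of $h$. Letting $h\to\infty$ along a subsequence that converges in $X^n$ completes the proof. □

**Corollary 3.3.** *Let $X_1,\dots,X_m$ be compact doubling snowflakes and $\varepsilon>0$. There is $n$ such that every game on them with 1-Lipschitz costs has an $\varepsilon$-Ekeland profile with at most $n$ atoms per player.*

*Proof.* We may assume $\varepsilon<1$. Apply Theorem 3.1, with tolerance $\varepsilon/m$, to $X=\prod_lX_l$ and
$$F(x^1,\dots,x^m,y)=\frac1m\sum_lf_l(x^1_1,\dots,x^{l-1}_{l-1},y_l,x^{l+1}_{l+1},\dots,x^m_m).$$
Let $\mu_l$ be the marginals of $\frac1n\sum_i\delta_{a_i}$. Then $u(y)=\frac1m\sum_lu_l^\mu(y_l)$, and it remains to vary one coordinate at a time. □

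## 4. The Converse

We first show that the exponent $\alpha=1$ must be excluded.

**Theorem 4.1.** *There is a two-player Lipschitz game on $[0,1]\times[0,1]$ with no $\frac1{20}$-Ekeland profile in which $\mu_1$ is purely atomic. Consequently, no game in a neighbourhood of it has a purely atomic equilibrium.*

*Proof.* Split the positive integers into consecutive blocks, first $16$ of length $1$, then $16^2$ of length $2$, and so on. In a block $\{b+1,\dots,b+M\}$, put $q_{b+j}=j16^b$. Let $r_k=16^{-k}$ and $t_k=r_kq_k$. In a block of length $M$ we have $16^{-M}\le t_k\le1/16$.

Consider the compact set
$$Y=\Big\{y=\sum_ky_kr_k:\ y_k\in\{0,1\},\ \sum_ky_kt_k\le1\Big\}\subset[0,1].$$
The digits are unique, and $\sum_k|y_k-y_k'|r_k\le2|y-y'|$. Hence the costs
$$f_1(x,y)=\sum_ky_kr_k\sin(q_kx)-\frac x8,\qquad f_2(x,y)=\sum_ky_kr_k\Big(\frac12-\cos(q_kx)\Big)$$
are 3-Lipschitz on $[0,1]\times Y$. By Lemma 2.3(ii) and (iv), it suffices to treat this game.

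Suppose that $\mu$ is $\frac1{20}$-Ekeland and $\mu_1$ is purely atomic. Put $c_k=\int\cos(q_kx)\,d\mu_1$, and choose finitely many atoms carrying mass at least $0.99$. By Dirichlet's simultaneous approximation theorem, every sufficiently long block contains an index $k$ with $\cos(q_kx)\ge0.8$ at all these atoms. For this index $c_k\ge3/4$. There are $16^M$ blocks of length $M$, so
$$\sum_{k:\,c_k\ge3/4}t_k=\infty. \tag{4.1}$$

Let $y\in\operatorname{supp}\mu_2$. Changing a digit from $1$ to $0$ keeps us in $Y$, so (2.2) gives $c_k\ge9/20$ whenever $y_k=1$. If $\sum_ky_kt_k\le1/2$, then any single digit can also be changed from $0$ to $1$. In that case (2.2) gives $c_k\le11/20$ whenever $y_k=0$, and (4.1) forces $\sum_ky_kt_k=\infty$. Therefore $\sum_ky_kt_k>1/2$.

Put $\bar y_k=\int y_k\,d\mu_2$. Since $\sum_k\bar y_kt_k\le1$, the function $u=u_1^\mu$ is continuously differentiable, and
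$$\int u'\,d\mu_1=\sum_k\bar y_kt_kc_k-\frac18\ge\frac9{40}-\frac18=\frac1{10}.$$
Thus $u'(a)\ge1/10$ at some atom $a$. If $a>0$, a small move to the left violates (2.2). If $a=0$, the move to $1$ violates it, because $u(1)-u(0)\le\frac1{15}-\frac18<-\frac1{20}$. □

**Theorem 4.2.** *For a compact metric space $X$, the following are equivalent.*

(a) *$X$ is a doubling snowflake.*

(b) *For every $\varepsilon>0$ there is $n$ such that every 1-Lipschitz bifunction on $X$ has an $\varepsilon$-Ekeland measure supported on at most $n$ points.*

(c) *For every $\varepsilon>0$ there is $n$ such that every two-player game on $X\times X$ with 1-Lipschitz costs has an $\varepsilon$-Ekeland profile with both supports of size at most $n$.*

*Proof.* By Theorem 3.1 and Corollary 3.3, (a) implies (b) and (c). We show that each of (b) and (c) implies the following statement, and that it implies (a).

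(∗) For every $0<\varepsilon<1$ there is $n$ with this property. Let $Z_1,Z_2\subset X$ be finite and nonempty, with $r=\operatorname{diam}(Z_1\cup Z_2)>0$ and $d(Z_1,Z_2)\ge r/4$. Then every game on $Z_1\times Z_2$ with 1-Lipschitz costs has an $\varepsilon$-Ekeland profile with at most $n$ atoms per player.

Under (c), this follows from Lemma 2.3(iv) after rescaling the costs. Assume (b), and add constants so that $0\le f_l\le2r$. On $Z_1\cup Z_2$, put $F(x,y)=6r$ when $x$ and $y$ lie in the same part. Otherwise, let $F(x,y)$ be the cost of playing $y$ against $x$. Then $F$ is 24-Lipschitz.

By (b) and Lemma 2.3(iv), $F$ has an $(\varepsilon/5)$-Ekeland measure $\mu$ whose number of atoms is bounded in terms of $X$ and $\varepsilon$. If one part had mass below $1/5$, then $u^\mu\le2.8r$ on that part and $u^\mu\ge4.8r$ on the other, contrary to (2.2). So both parts have mass at least $1/5$, and the normalized restrictions of $\mu$ form an $\varepsilon$-Ekeland profile. This proves (∗).

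Suppose that $X$ is not doubling, and take $n$ from (∗) for $\varepsilon=1/20$. There are arbitrarily large finite sets whose nonzero distances all lie in some interval $[\rho/2,2\rho]$. We can thus choose $Z_1$ with $2n$ points and $Z_2$ indexed by the $n$-element subsets of $Z_1$, with all nonzero distances in $[r/4,r]$. In the spirit of the lower bound in [2], let $f_1(x,y)=-f_2(x,y)=\frac r4\mathbf 1_{\{x\in y\}}$.

For the profile given by (∗), player 2 has a set containing all atoms of $\mu_1$. By averaging, player 1 has a point of expected cost at most $r/8$. Hence
$$\frac r4-\varepsilon r\le\iint f_1\,d\mu_1d\mu_2\le\frac r8+\varepsilon r, \tag{4.2}$$
which is impossible.

Finally, suppose that $X$ is not a snowflake. Let $G=\{0,1/M,\dots,1\}$. By Lemma 2.4, $X$ contains a rescaled copy of $G\cup(G+2)$ with distortion at most $4/3$. Restrict the game of Theorem 4.1 to $G\times G$, transfer it to these two copies with the same rescaling of costs, and apply (∗). We obtain a $\frac1{20}$-Ekeland profile on $G\times G$ whose number of atoms is bounded independently of $M$. As $M\to\infty$, the atoms and weights converge along a subsequence. The limit is a finitely supported $\frac1{20}$-Ekeland profile on $[0,1]^2$, contrary to Theorem 4.1. □

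## 5. Weak Sharp Solutions for Generic Equilibrium Problems

**Theorem 5.1.** *Let $X_1,\dots,X_m$ be compact doubling snowflakes.*

(i) *Every game in an open dense subset of $\operatorname{Lip}(\prod_lX_l)^m$ has an equilibrium $\mu$ with finite supports $A_l$ such that, for some $\eta>0$,*
$$u_l^\mu(y)\ge\min u_l^\mu+\eta\,d(y,A_l),\quad\text{for all }l\text{ and }y\in X_l. \tag{5.1}$$

(ii) *Let $m=2$. For every $L$ in an open dense subset of $\operatorname{Lip}(X_1\times X_2)$, the zero-sum game $(L,-L)$ has a unique equilibrium $\mu$. It is finitely supported, and for some $c>0$,*
$$c\,\big(W(\nu_1,\mu_1)+W(\nu_2,\mu_2)\big)\le g(\nu),\quad\text{for all profiles }\nu.$$

*Proof.* For finite sets $A_l$, fix $a_l^0\in A_l$ and put $e_l=\#A_l-1$. On the profiles $\nu$ supported in these sets, use the coordinates $\nu_l(\{a\})$, $a\ne a_l^0$, and define
$$\Psi(\nu)=\big(u_l^\nu(a)-u_l^\nu(a_l^0)\big)_{l,\ a\in A_l\setminus\{a_l^0\}}.$$
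Adapting the terminology of [16], call a finitely supported equilibrium *regular* if (5.1) holds and $\Psi'(\mu)$ is invertible. We show that the games with a regular equilibrium are open and dense in both classes.

*Openness.* For a nearby game, the implicit function theorem gives a nearby nondegenerate zero of $\Psi$ with the same supports. The new expected costs are constant on the sets $A_l$. By Lemma 2.3(i), they differ from the old ones by $(\eta/2)$-Lipschitz functions if the game is near enough. Comparing $y$ with a nearest point of $A_l$ gives (5.1) with $\eta/2$.

*Density.* Fix $f$ and $\varepsilon>0$. Corollary 3.3 gives a finitely supported $\varepsilon'$-Ekeland profile $\mu$ with $\varepsilon'<\varepsilon$. We first arrange the condition
$$2\max_le_l\le\sum_le_l, \tag{5.2}$$
which is familiar from finite games [18].

Suppose that $e_1>\sum_{l>1}e_l$. By Lemma 2.3(iii), $\mu$ is an equilibrium of a game $\tilde f$ that differs from $f$ by $\varepsilon'$-Lipschitz functions. Counting linear equations, we find a nonzero signed measure $\zeta$ on $A_1$ of mass zero such that replacing $\mu_1$ by $\mu_1+t\zeta$ keeps each expected cost in $\tilde f$ constant on its set $A_l$. Let $t^*\ge0$ be the largest $t$ for which this gives an equilibrium of $\tilde f$.

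If a weight vanishes at $t^*$, delete one such point from $A_1$. Otherwise, for $t$ slightly greater than $t^*$, some player $l>1$ has a best reply outside $A_l$, and we add it to $A_l$. In either case, choose positive weights on the new sets that are close in total variation to the profile at $t^*$. By Lemma 2.3(i) and (ii), the new profile can be taken $\varepsilon''$-Ekeland for $f$ with $\varepsilon''<\varepsilon$. The difference $e_1-\sum_{l>1}e_l$ has decreased by one. Repeating this until it is zero gives (5.2).

By Lemma 2.3(iii), a perturbation of norm $O(\varepsilon)$ now makes $\mu$ an equilibrium satisfying (5.1). For $a\in A_l\setminus\{a_l^0\}$, choose a Lipschitz function $\psi_{l,a}$ on $X_l$ equal to $\mathbf 1_{\{a\}}-\mu_l(\{a\})$ on $A_l$. Let $B$ be a matrix indexed by the pairs $(l,a)$ whose diagonal blocks, of sizes $e_l$, vanish. Add to each $f_l$ the function
$$t\sum_{a,\,j\ne l,\,b}B_{(l,a),(j,b)}\,\psi_{l,a}(x_l)\psi_{j,b}(x_j).$$
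This leaves every $u_l^\mu$ unchanged and adds $tB$ to $\Psi'(\mu)$.

By (5.2), we may take for $B$ the matrix of the cyclic shift by $\max_le_l$. In the zero-sum case $e_1=e_2$, and we take $B=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$, which keeps the game zero-sum. In both cases $B$ is invertible, so $\Psi'(\mu)+tB$ is invertible for all small $t\ne0$. This proves density, and hence (i).

*The error bound.* Let $\mu$ be a regular equilibrium of $(L,-L)$, and extend $L$ bilinearly to measures. By (5.1),
$$g(\nu)\ge L(\nu_1,\mu_2)-L(\mu_1,\nu_2)\ge\eta\sum_l\int d(\cdot,A_l)\,d\nu_l.$$
Move the mass of each $\nu_l$ to nearest points of $A_l$, and call the resulting profile $\nu'$. Then
$$\sum_lW(\nu_l,\nu_l')\le g(\nu)/\eta,\qquad g(\nu')\le(1+\operatorname{Lip}(L)/\eta)\,g(\nu).$$

The matrix game on $A_1\times A_2$ has the completely mixed solution $\mu$, so all its solutions are zeros of $\Psi$. For two players $\Psi$ is affine, and thus $\mu$ is the only solution. The gap function of this matrix game is at most $g$. Hoffman's error bound for finite systems of linear inequalities [17] therefore gives $\sum_lW(\nu_l',\mu_l)\le Cg(\nu')$, with $C$ independent of $\nu$. Combining these estimates proves (ii), including uniqueness. □

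**Remark 5.2.** If the solution in (ii) is not pure, then the extended Takahashi condition assumed in [1] fails for $\mathbf F$, whatever positive multiple of $W$ is used as the metric. Indeed, by Lemma 2.3(i), small changes of the weights give non-solutions that are $\varepsilon$-Ekeland for arbitrarily small $\varepsilon$.

Our last result shows that generic weak sharpness in zero-sum games requires finite supports.

**Theorem 5.3.** *Let $X_1,X_2$ be any compact metric spaces. The zero-sum games whose mixed EP has weak sharp solutions but no finitely supported solution form a meagre subset of $\operatorname{Lip}(X_1\times X_2)$.*

*Proof.* Equilibria are generically unique, by an argument of Mañé's type [20]. Fix $\psi\in\operatorname{Lip}(X_1)$ and $j\ge1$. The games with two optimal strategies of player 1 whose $\psi$-integrals differ by at least $1/j$ form a closed set. It has empty interior, because the value of $L+t\psi$ is concave in $t$ and these integrals are its supergradients. Now use a countable family of functions separating measures, and treat player 2 in the same way.

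Let $\mathcal S_c$ be the set of games with an equilibrium satisfying the inequality in Theorem 5.1(ii) with constant $c$. It is closed, so its boundary is nowhere dense. It is therefore enough to prove that the equilibrium $\mu$ of any $L\in\operatorname{int}\mathcal S_c$ is finitely supported.

Suppose, by symmetry, that $\operatorname{supp}\mu_1$ has an accumulation point $x_0$. Choose points $x_i$ in this support with $d_i=d(x_i,x_0)>0$ and $d_{i+1}\le d_i/3$. For signs $\sigma_1,\dots,\sigma_N$, put
$$\zeta=\sum_{i=1}^N\sigma_i(\delta_{x_i}-\delta_{x_0})/d_i.$$
Averaging over the signs gives a choice with $\int L(\zeta,y)^2d\mu_2(y)\le N\operatorname{Lip}(L)^2$. Hence the closed set $E=\{y:|L(\zeta,y)|\le cN/8\}$ satisfies $\mu_2(E)\to1$ as $N\to\infty$.

Let $\mu_2'$ be $\mu_2$ conditioned on $E$. Let $\mu_1'$ be $(1-1/N)\mu_1$ plus $1/N$ times the uniform measure on $x_0,\dots,x_N$. For large $N$, Lemma 2.3(i) and (iii) give a game $L'\in\mathcal S_c$ with equilibrium $\mu'$, at which the best reply sets equal the supports. Moreover, $L'-L$ is a sum of functions of one variable.

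Thus $L'(\zeta,\mu_2')=0$, and $L'(\zeta,\cdot)-L(\zeta,\cdot)$ is constant. It follows that $L'(\zeta,y)\le cN/4$ on $\operatorname{supp}\mu_2'$. By the formula for the directional derivative of a maximum, the gap of $L'$ at $(\mu_1'+t\zeta,\mu_2')$ is at most $tcN/4+o(t)$ as $t\downarrow0$. On the other hand, the function $x_0\mapsto0$, $x_i\mapsto\sigma_id_i$ is 2-Lipschitz, so $W(\mu_1'+t\zeta,\mu_1')\ge tN/2$. This contradicts $L'\in\mathcal S_c$. □

**Remark 5.4.** Doubling cannot be dropped from Theorem 5.1(ii). Let $X_1=\prod_n[2n]$, and let $X_2$ consist of the sequences $(y_n)$ of $n$-element subsets of $[2n]$. Give both spaces the metric $\sum_n2^{-n}\mathbf 1_{\{x_n\ne x_n'\}}$. It is equivalent to an ultrametric, so they are compact snowflakes.

Let $L(x,y)=\sum_n2^{-n}\mathbf 1_{\{x_n\in y_n\}}$. The argument for (4.2), applied to the $n$th coordinate, excludes $\frac15$-Ekeland profiles with $\#\operatorname{supp}\mu_1\le n$, for every $n$. By Lemma 2.3(ii) and Theorem 5.3, only a meagre set of zero-sum games near $L$ has weak sharp solutions.

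**Remark 5.5.** The game in Theorem 4.1 is not zero-sum. We do not know whether Theorem 5.1(ii) holds for Lipschitz payoffs on $[0,1]^2$ with the usual metric.
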